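\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\sw}{\widetilde{w}}
\newcommand{\fw}{\overline{w}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Elementary Proofs of the Generalization Bounds for USCO-Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the objective of a combinatorial problem is an expectation under an unknown distribution, one may try to learn good solutions from solved instances. Tong's USCO-Solver is a method of this kind. Its guarantee consists of two theorems: a margin bound for general losses, and the existence of weights with approximation ratio close to $\alpha^2/2$, given an $\alpha$-approximation oracle. We give short proofs of both with the original constants. The first follows by rounding the weights to integers, without PAC-Bayesian theory. The second follows from one exponential moment, without approximating the objective function. Both proofs also give sharper bounds.
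\end{abstract}

\section{Introduction}

Decisions about routes, matchings and covers often have to be made in a random environment whose law is not available. What may be available is a record of past inputs and the solutions that served them well. Tong \cite{usco} formalizes this situation as \emph{undetermined stochastic combinatorial optimization} (USCO) and proposes USCO-Solver. The solver samples configurations of the environment, learns a weight for each, and optimizes the weighted objective with an approximation oracle.

The main theoretical claim of \cite{usco} is that an oracle with ratio $\alpha$ supports a ratio of order $\alpha^2$ on future inputs. Theorem 1 of that paper bounds the error by an empirical margin loss, and Theorem 2 produces weights for which all solutions in the margin are good on most inputs. We prove both and keep their numbering.

\textbf{General loss.} The original proof of Theorem \ref{thm:general} combines the PAC-Bayesian theorem, the divergence between two Gaussians, and a long margin calculation. We use instead the fact that changing positive weights by small factors changes approximation ratios by a small factor. The margin leaves enough room to replace the learned weights by integers, and a union bound over integer vectors finishes the proof.

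\textbf{Approximation loss.} The original proof of Theorem \ref{thm:approx} first approximates the objective in $L^2$, using a variance calculation and McDiarmid's inequality. We skip the approximation altogether. A poor solution can enter the margin only if one particular sum of independent variables with negative mean is non-negative, and we bound that probability directly. The required number of configurations drops from quadratic to linear in the range of the importance-weighted objective. Its dependence on the fraction $\delta_2$ of exceptional inputs drops from $\delta_2^{-2}$ to $\ln(1/\delta_2)$.

\textbf{Appendix.} The complete proofs are in Appendix \ref{app:proofs}. They use Markov's inequality, Hoeffding's inequality and the Gaussian tail bound, and no lemma of \cite{usco}. Appendix \ref{app:reading} concerns the reading of Theorem \ref{thm:general} and is not needed for the proofs.

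\section{Preliminaries}

\subsection{USCO problems}

Let $\X$, $\Y$ and $\mathcal{C}$ be finite sets of inputs, solutions and configurations, and let $f:\X\times\Y\times\mathcal{C}\to[0,\infty)$. An unknown distribution $\phi_{true}$ on $\mathcal{C}$ defines the objective
\[
F(x,y)=\sum_{c\in\mathcal{C}}\phi_{true}(c)f(x,y,c),
\]
and $H(x)$ denotes a maximizer of $F(x,\cdot)$. A list $C_K=(c_1,\dots,c_K)$ of configurations and a vector $w\in\mathbb{R}^K$ define the score
\[
\hat F_w(x,y)=\sum_{p=1}^K w_p f(x,y,c_p).
\]
We leave the dependence on $C_K$ implicit. Inequalities between vectors are coordinatewise, $\norm{\cdot}$ is the Euclidean norm, and $w_{\min}=\min_p w_p$.

\textbf{Oracle.} For $w\ge0$ and $\theta\in(0,1]$, the $\theta$-approximate maximizers of the score form the non-empty set
\[
N_\theta(x,w)=\Big\{y\in\Y:\ \hat F_w(x,y)\ge\theta\max_{z\in\Y}\hat F_w(x,z)\Big\}.
\]
Fix $\alpha\in(0,1]$. The oracle is a measurable map $(w,x)\mapsto h_w(x)\in\Y$ such that $h_w(x)\in N_\alpha(x,w)$ whenever $w\ge0$. For other $w$ its output is arbitrary.

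\subsection{Learning settings}

The training set $S_m$ has $m\ge2$ inputs $x_1,\dots,x_m$, drawn independently from a distribution $\D$ on $\X$. The solutions supplied with them may be used in any way to choose the weights. A loss is a fixed function $l:\X\times\Y\to[0,1]$.

\section{An elementary analysis}

We first recall the solver and then state the two bounds.

\subsection{USCO-Solver}

The solver of \cite{usco} works as follows.
\begin{itemize}
\item \textbf{Configurations.} Draw $c_1,\dots,c_K$ independently from a chosen distribution $\phi_{em}$.
\item \textbf{Seed.} Use the training set to choose a \emph{seed}, that is, a vector $\sw>0$ with $\norm{\sw}^2\le2mK$.
\item \textbf{Perturbation.} Draw $\fw$ from the Gaussian with identity covariance and mean $\beta\sw$, where
\[
\beta=\frac{4}{\alpha^2\,\sw_{\min}}\sqrt{2\ln\frac{2mK}{\norm{\sw}^2}}.
\]
\item \textbf{Inference.} On input $x$, return $h_{\fw}(x)$.
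\end{itemize}
Given $C_K$ and the seed, its error is $\risk(\sw)=\E_{\fw,\,x\sim\D}\,[\,l(x,h_{\fw}(x))\,]$.

\subsection{Generalization bound}

\subsubsection{General loss}

The margin set of \cite{usco} consists of the $y$ with $\alpha\hat F_w(x,h_w(x))-\hat F_w(x,y)\le\frac\alpha2\hat F_w(x,h_w(x))$. Equivalently, it is
\[
I(x,w)=\Big\{y\in\Y:\ \hat F_w(x,y)\ge\tfrac{\alpha}{2}\,\hat F_w(x,h_w(x))\Big\}.
\]
For $w\ge0$, the score of $h_w(x)$ lies between $\alpha$ times the maximum and the maximum, so
\begin{equation}\label{eq:sandwich}
N_{\alpha/2}(x,w)\subseteq I(x,w)\subseteq N_{\alpha^2/2}(x,w).
\end{equation}
The empirical margin loss and the complexity term of \cite{usco} are
\[
\hat\risk(\sw)=\frac1m\sum_{i=1}^m\max_{y\in I(x_i,\sw)}l(x_i,y),
\qquad
R(\sw)=\Big(\frac{4\norm{\sw}}{\alpha^2\,\sw_{\min}}\Big)^2\ln\frac{2mK}{\norm{\sw}^2}.
\]

\begin{theorem}\label{thm:general}
Fix $C_K$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S_m$, all seeds $\sw$ simultaneously satisfy
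\begin{equation}\label{eq:new1}
\risk(\sw)\le\hat\risk(\sw)+\frac{\norm{\sw}^2}{m}
+\sqrt{\frac{(12\ln2)\,\norm{\sw}_1/\sw_{\min}+\ln(1/\delta)}{2m}},
\end{equation}
and consequently
\begin{equation}\label{eq:old1}
\risk(\sw)\le\hat\risk(\sw)+\frac{\norm{\sw}^2}{m}
+\sqrt{\frac{R(\sw)+\ln(m/\delta)}{2(m-1)}}.
\end{equation}
\end{theorem}

Equation \ref{eq:old1} is the bound of \cite[Theorem 1]{usco}. Equation \ref{eq:new1} removes its factor $\alpha^{-4}$ and its logarithms of $m$ and $K$. Since the bounds are uniform in the seed, they apply to the result of any training algorithm.

\begin{remark}\label{rem:reading}
Our statement makes explicit two conventions of the proof in \cite{usco}. First, the seed has no negative entries, as the oracle and the training program of that paper also require. The other conditions on a seed only say that $\beta$ is defined. Second, both sides refer to the same $C_K$, although the error is initially defined in \cite{usco} with an average over $C_K$. Appendix \ref{app:reading} shows that the bound is false for signed seeds, and false if only the left side is averaged. It also proves a version with both sides averaged.
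\end{remark}

\subsubsection{Approximation loss}

We now turn to the loss $l_{\mathrm{approx}}(x,y)=1-F(x,y)/F(x,H(x))$. Write $r(c)=\phi_{true}(c)/\phi_{em}(c)$, with $0/0=0$.

\begin{theorem}\label{thm:approx}
Assume that $0<A\le f\le B$ and $C=\max_c r(c)<\infty$, and put $\Delta=CB/A$. Let $\epsilon>0$ and $\delta_1,\delta_2\in(0,1)$. If
\begin{equation}\label{eq:newK}
K\ge\frac{2\Delta}{\epsilon^2}\ln\frac{|\Y|}{\delta_1\delta_2},
\end{equation}
then, with probability at least $1-\delta_1$ over $C_K$, the vector $w=(r(c_1),\dots,r(c_K))$ satisfies
\begin{equation}\label{eq:ratio}
\Pr_{x\sim\D}\Big[\max_{y\in I(x,w)}l_{\mathrm{approx}}(x,y)\le1-\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\alpha^2}{2}\Big]\ge1-\delta_2.
\end{equation}
In particular, this conclusion holds if
\begin{equation}\label{eq:oldK}
K\ge\frac{2\Delta^2}{\epsilon^2\delta_2^2}\max\Big(\frac12,\ \ln|\Y|+\ln\frac1{\delta_1}\Big).
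\end{equation}
\end{theorem}

The last assertion is \cite[Theorem 2]{usco}. Its hypothesis cannot be met if $A=0$ or $C=\infty$, and both theorems are vacuous for failure probabilities of $1$ or more, so no case is lost.

\section{Further discussions}

\textbf{Related work.} The solver, the margin, and the bounds in Equations \ref{eq:old1} and \ref{eq:oldK} are due to Tong \cite{usco}. We also keep two ideas from the original proofs: controlling the Gaussian noise coordinate by coordinate, and taking importance weights as the witness in Theorem \ref{thm:approx}. The PAC-Bayesian argument of \cite{usco} builds on McAllester \cite{mcallester} and Wu \emph{et al.}\ \cite{wu}, and its $L^2$ argument is in the style of the analysis of random features \cite{rahimi,strat}. The last step of that $L^2$ argument passes from a moment bound for each $y$ to an event over $x$ that holds for all $y$ at once, which Markov's inequality alone does not justify. Our proof avoids this step by summing over $y$ before averaging over $x$.

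Social-Inverse \cite{social} extends both theorems to a parameterized margin. It retains the PAC-Bayesian argument and a threshold quadratic in $\Delta/\delta_2$. The closest later analysis is that of Tong, Zhao and Samizadeh \cite{qrts}, who treat a minimization analogue of Theorem \ref{thm:approx} by pointwise concentration and state a threshold linear in the likelihood ratio. They approximate the objective at all pairs $(x,y)$, and their threshold contains $\ln|\X|$, so their result does not give Theorem \ref{thm:approx}. Our proof needs neither two-sided estimates nor a step that converts them into an approximation ratio.

The techniques we use are classical. The weighted union bound is the Occam's razor bound (see \cite{langford}), and using part of a margin to pass to a discrete class is familiar from the theory of voting classifiers \cite{schapire}. The exponential moment method is that of Chernoff \cite{chernoff}. Applying it to the difference between a poor solution and an optimal one is an idea from the analysis of sample average approximation by Kleywegt, Shapiro and Homem-de-Mello \cite{saa}. Our contribution is to show that these tools suffice here, through the inclusions in Equation \ref{eq:chain} and the estimate in Equation \ref{eq:mgf}.

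\textbf{Limitations.} As in \cite{usco}, the weights in Theorem \ref{thm:approx} depend on $\phi_{true}$, and the theorem does not say that training will find them. Our proof of Theorem \ref{thm:general} depends on non-negative weights and features, so it does not replace PAC-Bayesian arguments for general structured prediction.

\begin{thebibliography}{99}

\bibitem{usco} G. Tong. USCO-Solver: Solving undetermined stochastic combinatorial optimization problems. arXiv:2107.07508, 2021.

\bibitem{mcallester} D. McAllester. Generalization bounds and consistency for structured labeling. In \emph{Predicting Structured Data}, MIT Press, 2007.

\bibitem{wu} Y. Wu, M. Lan, S. Sun, Q. Zhang and X. Huang. A learning error analysis for structured prediction with approximate inference. \emph{NIPS}, 2017.

\bibitem{rahimi} A. Rahimi and B. Recht. Uniform approximation of functions with random bases. \emph{Allerton Conference}, 2008.

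\bibitem{strat} G. Tong. StratLearner: Learning a strategy for misinformation prevention in social networks. \emph{NeurIPS}, 2020. arXiv:2009.14337.

\bibitem{social} G. Tong. Social-Inverse: Inverse decision-making of social contagion management with task migrations. \emph{NeurIPS}, 2022. arXiv:2209.10493.

\bibitem{qrts} G. Tong, P. Zhao and M. Samizadeh. Query-decision regression between shortest path and minimum Steiner tree. arXiv:2402.02211, 2024.

\bibitem{langford} J. Langford. Tutorial on practical prediction theory for classification. \emph{J. Mach. Learn. Res.}, 6:273--306, 2005.

\bibitem{schapire} R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Ann. Statist.}, 26:1651--1686, 1998.

\bibitem{chernoff} H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.}, 23:493--507, 1952.

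\bibitem{saa} A. J. Kleywegt, A. Shapiro and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. \emph{SIAM J. Optim.}, 12:479--502, 2002.

\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

We use two standard tail bounds, valid for $t\ge0$. A standard Gaussian $\xi$ satisfies $\Pr[|\xi|>t]\le2e^{-t^2/2}$. Independent copies $Z_1,\dots,Z_m$ of a variable $Z\in[0,1]$ satisfy $\Pr[\E Z>\frac1m\sum_iZ_i+t]\le e^{-2mt^2}$ \cite{hoeffding}. We also use the following comparison, proved in Sec.~\ref{app:lemma}.

\begin{lemma}\label{lem:compare}
Let $v,w\ge0$ satisfy $av\le w\le bv$, where $0<a\le b$. Then $N_\theta(x,w)\subseteq N_{\theta a/b}(x,v)$ and $N_\theta(x,v)\subseteq N_{\theta a/b}(x,w)$.
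\end{lemma}

For each integer vector $u\in\{1,2,\dots\}^K$, put
\[
g_u(x)=\max\{l(x,y):\ y\in N_{11\alpha/20}(x,u)\}.
\]
By Hoeffding's inequality, the bound
\begin{equation}\label{eq:occam}
\E_{x\sim\D}\,g_u(x)\le\frac1m\sum_{i=1}^m g_u(x_i)+\sqrt{\frac{\norm{u}_1\ln2+\ln(1/\delta)}{2m}}
\end{equation}
fails with probability at most $\delta\,2^{-\norm{u}_1}$. Since $\sum_u2^{-\norm{u}_1}=(\sum_{j\ge1}2^{-j})^K=1$, it holds for all $u$ with probability at least $1-\delta$. Fix a training set for which it does.

Let $\sw$ be any seed. We may assume $\norm{\sw}^2<m$, since otherwise both claims follow from $l\le1$. Set $u_p=\lceil11\,\sw_p/\sw_{\min}\rceil$, so that
\begin{equation}\label{eq:round}
11\,\sw/\sw_{\min}\le u\le12\,\sw/\sw_{\min}.
\end{equation}
By the Gaussian tail bound, the event $\frac34\beta\sw\le\fw\le\frac54\beta\sw$ fails with probability at most
\[
2Ke^{-\beta^2\sw_{\min}^2/32}=2K\Big(\frac{\norm{\sw}^2}{2mK}\Big)^{1/\alpha^4}\le\frac{\norm{\sw}^2}{m}.
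\]
On this event, apply Lemma \ref{lem:compare} with $a/b=\frac35$ and then twice with $a/b=\frac{11}{12}$. For every $x$ we obtain
\begin{equation}\label{eq:chain}
N_\alpha(x,\fw)\subseteq N_{3\alpha/5}(x,\sw)\subseteq N_{11\alpha/20}(x,u)\subseteq N_{121\alpha/240}(x,\sw)\subseteq I(x,\sw),
\end{equation}
where the last inclusion uses $\frac{121}{240}>\frac12$ and Equation \ref{eq:sandwich}. The first two inclusions give $l(x,h_{\fw}(x))\le g_u(x)$ on the event. The last two, which do not involve $\fw$, give $g_u(x)\le\max_{y\in I(x,\sw)}l(x,y)$. Hence
\[
\risk(\sw)\le\E_{x\sim\D}\,g_u(x)+\frac{\norm{\sw}^2}{m}
\qquad\text{and}\qquad
\frac1m\sum_{i=1}^m g_u(x_i)\le\hat\risk(\sw).
\]
Together with Equations \ref{eq:occam} and \ref{eq:round}, this proves Equation \ref{eq:new1}. Equation \ref{eq:old1} follows because
\[
12\le\frac{16}{\alpha^4},\qquad
\ln2\le\ln\frac{2mK}{\norm{\sw}^2},\qquad
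\frac{\norm{\sw}_1}{\sw_{\min}}\le\frac{\norm{\sw}^2}{\sw_{\min}^2},
\]
and the product of the three right sides is $R(\sw)$. \qed

\subsubsection{Proof of Lemma \ref{lem:compare}}\label{app:lemma}

Since $f\ge0$, any $y\in N_\theta(x,w)$ and $z\in\Y$ satisfy
\[
b\hat F_v(x,y)\ge\hat F_w(x,y)\ge\theta\hat F_w(x,z)\ge\theta a\hat F_v(x,z).
\]
This gives the first inclusion. The second is the first applied to $w/b\le v\le w/a$. \qed

\subsection{Proof of Theorem \ref{thm:approx}}

We may assume $\epsilon<1$, since otherwise the threshold in Equation \ref{eq:ratio} is at least $1$. Call $(x,y)$ \emph{bad} if $l_{\mathrm{approx}}(x,y)$ exceeds that threshold. Fix a bad pair and, for $c\sim\phi_{em}$, consider the $[0,1]$-valued variables
\[
U(c)=\frac{r(c)f(x,y,c)}{CB},\qquad
V(c)=\frac{\alpha^2}{2}\cdot\frac{r(c)f(x,H(x),c)}{CB}.
\]
Their means are $a=F(x,y)/(CB)$ and $b=\frac{\alpha^2}{2}F(x,H(x))/(CB)$. Badness says exactly that $a-b<-\epsilon(a+b)$. In particular $b>a\ge1/\Delta$. Using $e^t\le1+t+t^2$ for $|t|\le1$, and $(U-V)^2\le U+V$, we get
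\begin{equation}\label{eq:mgf}
\E\,e^{\epsilon(U-V)/2}\le1+\frac{\epsilon}{2}(a-b)+\frac{\epsilon^2}{4}(a+b)\le1-\frac{\epsilon^2}{4}(a+b)\le e^{-\epsilon^2/(2\Delta)}.
\end{equation}
By Equation \ref{eq:sandwich}, $y\in I(x,w)$ implies $\hat F_w(x,y)\ge\frac{\alpha^2}{2}\hat F_w(x,H(x))$, that is, $\sum_p(U(c_p)-V(c_p))\ge0$. Markov's inequality, independence and Equation \ref{eq:newK} therefore give
\[
\Pr_{C_K}[\,y\in I(x,w)\,]\le\big(\E\,e^{\epsilon(U-V)/2}\big)^K\le\frac{\delta_1\delta_2}{|\Y|}.
\]
Let $q(C_K)$ be the probability over $x\sim\D$ that $(x,y)$ is bad for some $y\in I(x,w)$. Summing the last bound over the bad pairs at each $x$ and then averaging over $x$ gives $\E\,q\le\delta_1\delta_2$. By Markov's inequality, $q\le\delta_2$ with probability at least $1-\delta_1$. This is Equation \ref{eq:ratio}.

Finally, let $M\ge\frac12$ be the maximum in Equation \ref{eq:oldK}. We have $\Delta\ge C\ge\E\,r=1$, and
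\[
\frac{M}{\delta_2^2}\ge M\Big(1+2\ln\frac1{\delta_2}\Big)\ge M+\ln\frac1{\delta_2}\ge\ln\frac{|\Y|}{\delta_1\delta_2}.
\]
So Equation \ref{eq:oldK} implies Equation \ref{eq:newK}. \qed

\section{The conventions in Theorem \ref{thm:general}}\label{app:reading}

This section justifies Remark \ref{rem:reading}. Both examples below have one input, $\Y=\{1,2\}$, losses $0$ and $1$ for solutions $1$ and $2$ respectively, and exact maximization with $\alpha=1$.

\textbf{Signed seeds.} Take $K=2$ and $\sw=(1,-1)$, and read $\sw_{\min}$ as $\min_p|\sw_p|$. Let the values of $f$ on $(c_1,c_2)$ be $(1+t,1)$ for solution $1$ and $(2,2)$ for solution $2$, where $t>0$. Then $I(x,\sw)=\{1\}$, so the right side of Equation \ref{eq:old1} is independent of $t$ and tends to $0$ as $m\to\infty$. But solution $2$ is returned whenever $\fw_1+\fw_2>t\fw_1$. For each $m$, the probability of this tends to $\frac12$ as $t\to0$, so the bound fails.

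\textbf{Averaging only the left side.} Take $K=1$, $\sw=1$, and $\phi_{em}$ uniform on $\mathcal{C}=\{1,2\}$. Let $f(x,y,c)$ be $3$ if $y=c$ and $1$ otherwise. For $C_K=(1)$ we have $I(x,\sw)=\{1\}$, and the right side of Equation \ref{eq:old1} tends to $0$. The error averaged over $C_K$ is at least $\frac12\Pr[\fw>0]\ge\frac14$.

\textbf{Averaging both sides.} Let $C_K$ be independent of $S_m$, and let the seed be any function of the two. Let $T=T(S_m,C_K)$ be the least $t\ge0$ such that Equation \ref{eq:occam} holds for all $u$ with $t$ in place of $\ln(1/\delta)$. Sec.~\ref{app:general} shows that $\Pr_{S_m}[T>t]\le e^{-t}$ for each $C_K$, and that
\[
\risk(\sw)\le\hat\risk(\sw)+\frac{\norm{\sw}^2}{m}+\sqrt{\frac{R(\sw)+T}{2m}}.
\]
The tail bound gives $\E_{S_m}e^{(1-1/m)T}\le m$. By the inequalities of Jensen and Markov, $(1-1/m)\,\E_{C_K}T\le\ln(m/\delta)$ with probability at least $1-\delta$ over $S_m$. On this event, concavity of the square root gives
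\[
\E_{C_K}\risk(\sw)\le\E_{C_K}\Big[\hat\risk(\sw)+\frac{\norm{\sw}^2}{m}\Big]+\sqrt{\frac{\E_{C_K}R(\sw)+\ln(m/\delta)}{2(m-1)}}.
\]

\end{document}
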